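\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rin}{r_{\mathrm{in}}}
\newcommand{\rout}{r_{\mathrm{out}}}
\newcommand{\ffill}{\hat f_{\mathrm{fill}}}
\newcommand{\muq}{\mu_{\mathrm{query}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{The Wrong Model Is the Easy One: A One-Step Proof of the
Unfalsifiable-and-Harmless Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A world model that mistakes a ring-shaped wall for a solid disc can pass
every sampling test and cost a planner nothing. Aguilar Mart\'in derived
this from a crossing lemma for trajectories and from the \emph{gate
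quotient}, a description of the models that sampling accepts with
certainty. We give a proof that needs neither. The idea is to
\textbf{compute reach in the wrong model}. The solid disc keeps the mover
outside by definition, and a triangle inequality shows that from outside
the ring takes the same step. The two models are therefore one map on the
outside states, which settles testing and planning together. We also
shorten the proof of the gate quotient: a single expectation gives both
directions of its acceptance criterion, without independence of the
rollouts.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A code world model is a program that predicts transitions for a planner.
It is certified by a \emph{sampling gate}, which compares its predictions
with sampled rollouts of the true system. \citet{enclosed} determined what
such a certificate means when the system has an enclosed region. The main
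result there has two parts. The gate quotient (Proposition~1 of that
paper) says that certain acceptance fixes a model almost everywhere on the
queries the gate can reach and leaves it free elsewhere. The
unfalsifiable-and-harmless theorem (Proposition~2) says that filling in
the hole of an annular wall changes nothing for a gate or a planner that
starts outside.

Why should the second statement require a study of trajectories? The
original proof first shows that the true system never enters the hole.
The true rule forbids only landings on the wall, so one has to argue that
a path to the hole meets the wall on the way. The filled model's rule
forbids the hole outright. Since agreement between two models is
symmetric, we may work with the states that the filled model preserves,
and then only a single step has to be examined.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The gate quotient from one expectation}
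  (Proposition~\ref{prop:quotient}). Counting the gate's mismatches proves
  necessity and sufficiency at once.
\item \textbf{The ring theorem from one step}
  (Proposition~\ref{prop:harmless}). The proof uses no lemma and does not
  use Proposition~\ref{prop:quotient}. That the hole is unreachable, which
  was the input to the original proof, becomes a by-product.
\end{enumerate}
Both results are Aguilar Mart\'in's, and the original proofs are already
elementary. Our contribution is to remove their intermediate steps, as
listed in Table~\ref{tab:compare}.

\section{The instrument: two rules for one integrator}
\label{sec:instrument}

We use the system of \citet{enclosed}. A state $s=(p,v)$ consists of a
position and a velocity in $\mathbb{R}^2$. An action
$a\in\mathcal{A}=[-a_{\max},a_{\max}]$ selects the unit vector $u(a)$ at
angle $\pi a/a_{\max}$. With $V=\mathrm{gain}/\mathrm{drag}$ and
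$\beta=1-\mathrm{drag}\cdot dt\in[0,1)$, the integrator proposes
\begin{equation}
\label{eq:step}
  v^+=\beta v+(1-\beta)\,V u(a), \qquad p^+=p+dt\,v^+ .
\end{equation}
The model that \emph{freezes on} a set $M$ returns $(p,0)$ if $p^+\in M$,
which is called a contact, and returns $(p^+,v^+)$ otherwise. Fix a center
$c$ and radii $0<\rin<\rout$. The truth $f$ freezes on the annulus $A$,
and the filled model $\ffill$ freezes on the disc $K$, where
\[
  A=\{p:\rin\le\norm{p-c}\le\rout\}, \qquad K=\{p:\norm{p-c}\le\rout\}.
\]
Put $w=\rout-\rin$ and $\Delta=V\,dt$. The default values are
$\beta=0.97$, $V=10$, $dt=0.1$, $\rin=3.5$ and $\rout=5$, so that
$\Delta=1<w=1.5$.

\paragraph{Outside states.} Define the closed set
\[
  X=\{(p,v):\norm{p-c}\ge\rout,\ \norm{v}\le V\}.
\]
It contains every start at rest outside the ring. The speed condition is
also used in the original proof, and it cannot be dropped
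(Section~\ref{sec:limitations}).

\paragraph{Planners.} A planner chooses each real action as a function of
the history, a fixed seed, and the answers to finitely many calls to its
model. The calls may be adaptive. Its imagined rollouts start at real
states, so each call is made at a real state or at a state returned by an
earlier call. The chosen action is executed in $f$, and both models use
the same reward function. The \texttt{play\_cost} of a model is the
normalized loss of real return from planning with it in place of $f$, on
the same starts and seeds.

\section{Theory: one expectation and one step}
\label{sec:theory}

We first treat general dynamics and then the ring. The two proofs can be
read in either order.

\paragraph{Gates and their queries.} Let $f:S\times\mathcal{A}\to S$ be
any deterministic dynamics, where $S\subseteq\mathbb{R}^d$ and
$\mathcal{A}$ is a separable metric space. All maps are Borel. An initial
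law $\mu_0$, a policy $\rho$ and a horizon $h$ define a random rollout of
$f$, whose \emph{queries} are the pairs $(s_t,a_t)$ for $0\le t<h$. Write
$\muq(B)$ for the expected number of these queries in $B$. The
\emph{reachable query set} $\mathcal{R}$ is the support of $\muq$, that
is, the smallest closed set with null complement. This complement is the
\emph{gauge region} $\mathcal{G}$. Put
$E(f)=\{\hat f:\hat f=f\text{ on }\mathcal{R}\}$.

A gate of size $N\ge1$ and tolerance $\varepsilon\ge0$ draws $N$ such
rollouts. It accepts a model $\hat f$ if none of their queries lies in
\[
  D=\{(s,a):\norm{\hat f(s,a)-f(s,a)}>\varepsilon\}.
\]

\begin{proposition}[gate quotient]
\label{prop:quotient}
For every $N\ge1$ and every model $\hat f$, the following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] the gate of size $N$ accepts $\hat f$ with
  probability $1$;
\item[\textup{(b)}] $\muq(D)=0$;
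\item[\textup{(c)}] off a $\muq$-null set, $\hat f$ agrees within the
  tolerance with some member of $E(f)$.
\end{enumerate}
In particular, every member of $E(f)$ is accepted with probability $1$.
Almost surely the gate makes no query in $\mathcal{G}$. If
$\hat f\in E(f)$, then every policy whose queries stay in $\mathcal{R}$
has the same trajectory law under $\hat f$ as under $f$.
\end{proposition}

\begin{proof}
The number of gate queries in a Borel set $B$ is nonnegative and has mean
$N\muq(B)$, so it is almost surely zero if and only if $\muq(B)=0$. Taking
$B=D$ gives (a)$\Leftrightarrow$(b), and taking $B=\mathcal{G}$ gives the
claim about $\mathcal{G}$. The class $E(f)$ contains $f$, and all its
members equal $f$ almost everywhere, so (c) restates (b).

For the last claim, fix the start and the policy's random seed. The
trajectory is then the unique solution of $s_{t+1}=f(s_t,a_t)$, with $a_t$
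a function of the history. If its queries lie in $\mathcal{R}$, it solves
the same equations with $\hat f$ in place of $f$.
\end{proof}

\begin{remark}[the tolerance]
At $\varepsilon=0$, condition (c) says that the accepted class is $E(f)$
up to null sets, which is the original wording. For $\varepsilon>0$ that
wording has to be read as in (c), since a model that is everywhere within
$\varepsilon$ of $f$ always passes.
\end{remark}

From here on, $f$ and $\ffill$ are the models of
Section~\ref{sec:instrument}.

\begin{proposition}[the filled disc is unfalsifiable and harmless]
\label{prop:harmless}
If $w\ge\Delta$, then $f$ and $\ffill$ restrict to the same map
$X\times\mathcal{A}\to X$, with the same contacts. Hence, for starts in
$X$:
\begin{enumerate}
\item[\textup{(i)}] $\ffill\in E(f)$, and every gate accepts $\ffill$,
  whatever its policy, horizon, size and tolerance;
\item[\textup{(ii)}] every planner produces the same real trajectory with
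  $\ffill$ as with $f$, so $\mathrm{play\_cost}=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $(p,v)\in X$ and any action. By \eqref{eq:step}, $v^+$ is a convex
combination of vectors of norm at most $V$, so $\norm{v^+}\le V$. The
filled model returns either $(p,0)$, or $(p^+,v^+)$ with $p^+\notin K$.
In both cases the result lies in $X$. Moreover,
\begin{equation}
\label{eq:key}
  \norm{p^+-c}\;\ge\;\norm{p-c}-dt\,\norm{v^+}\;\ge\;\rout-\Delta\;\ge\;\rin .
\end{equation}
So $p^+\in A$ exactly when $p^+\in K$, and the truth takes the same
branch. This proves the first assertion.

A gate or a planning episode calls $f$ and $\ffill$ only at starts and at
states returned by earlier calls. By induction every call is made in $X$,
where the two give the same answer. Thus the gate finds no mismatch, and
the episode is the same with either model. Finally, the closed set
$X\times\mathcal{A}$ contains every gate query, so it contains
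$\mathcal{R}$, and $\ffill\in E(f)$.
\end{proof}

\begin{remark}[unreachability as a consequence]
Since $\mathcal{R}\subseteq X\times\mathcal{A}$, every query at a position
in the hole lies in $\mathcal{G}$. Since the contacts agree, the ring and
the disc generate the same evidence from outside. This recovers the
reach-null conclusion of Lemma~1 of \citet{enclosed} and the evidence
equivalence of its Corollary~1.
\end{remark}

\section{Related work}
\label{sec:related}

\paragraph{The original proof.} The closest work is
\citet[Section~3]{enclosed}, which contains the only earlier proof of
these two statements that we know. We keep its one-step speed inequality,
its use of the triangle inequality, and its argument for equality of
trajectory laws. The zero-mean count is the last step of its converse to
the gate quotient; we observe that this step gives the whole acceptance
criterion. Table~\ref{tab:compare} lists what changes. That paper also
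reports a Lean formalization. We have not examined it, and the comparison
is with the written proof.

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.20\linewidth}p{0.42\linewidth}p{0.28\linewidth}}
\toprule
claim & original argument & argument here \\
\midrule
$E(f)$ is accepted & induction matching the two trajectories
  & mean of the mismatch count \\[3pt]
converse & independence, the formula $(1-p)^N$, then a mean
  & the same mean \\
\midrule
hole is unreachable & speed bound along paths; crossing lemma by a first
  passage index and contradiction; induction through freezes
  & not needed \\[3pt]
filled disc passes & crossing lemma and gate quotient
  & the two maps coincide on $X$ \\[3pt]
zero play cost & crossing lemma for imagined paths; equal imagined
  returns; equal chosen actions
  & the same identity \\
\bottomrule
\end{tabular}
\caption{The two proofs compared. For the ring, the only reasoning about
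more than one step that remains is that iterating a map from $X$ to itself
stays in $X$.}
\label{tab:compare}
\end{table}

\paragraph{Freeze rules.} \citet[Proposition~7]{omitted} uses the fact
that a freeze rule keeps the mover out of its own region to exhibit
unfalsifiable and harmless models. We borrow that observation. Applied to
the true ring it excludes only the band. Applied to the filled model it
excludes the hole too, and this is what replaces the crossing lemma.

\paragraph{Invariants and program equivalence.} The method is standard.
The set $X$ is an inductive invariant in the sense of program verification
\citep{floyd}, or a positively invariant set in the sense of control
theory \citep{blanchini}. When two programs agree until a bad event
occurs, that event may be analyzed in whichever program is more
convenient. This idea is familiar from the identical-until-bad games of
\citet{bellare}. Our proofs invoke no result from these works.

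\section{Boundary results and limitations}
\label{sec:limitations}

The proofs above are complete. This section records how far their
hypotheses can be moved.

\paragraph{The thickness threshold is exact for the identity on $X$.} The
original crossing lemma assumes $w>\Delta$, and
Proposition~\ref{prop:harmless} allows equality. If $w<\Delta$, choose
$\ell$ with $\max(\rout,\Delta)<\ell<\Delta+\rin$, and put $e=u(0)$. From
the state $(c-\ell e,Ve)\in X$, action $0$ gives
$\norm{p^+-c}=\ell-\Delta<\rin$. The truth enters the hole while the
filled model freezes.

\paragraph{Some bound on the initial speed is necessary.} At the defaults,
action $0$ from $(c-5.1e,\,20e)$ gives $v^+=19.7e$ and
$\norm{p^+-c}=3.13<\rin$. The two models then differ at the first step.

\paragraph{Roundness plays no role.} Let $M\subseteq K\subseteq\mathbb{R}^n$
be Borel sets, let $O$ be the closure of $\mathbb{R}^n\setminus K$, and
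allow any thrusts with $\norm{u(a)}\le1$. Suppose that $M$ contains every
point of $K$ at distance at most $\Delta$ from $O$. With
$X=O\times\{\norm{v}\le V\}$, this hypothesis takes the place of
\eqref{eq:key}. The same proof then applies to the models that freeze on
$M$ and on $K$.

\paragraph{Rounding.} Like the original proposition, ours is stated in
exact arithmetic. At the defaults it also gives bitwise agreement under an
explicit assumption. Suppose that the two programs share the code
computing $v^+$, $p^+$ and the distance from $p^+$ to $c$, and that each
of these three computations errs by at most $0.03$ at every call of the
run. Replace $X$ by $\{\norm{p-c}\ge4.97,\ \norm{v}\le11\}$. The filled
program preserves this set, because $0.97\cdot11+0.3+0.03=11$ and it moves
only when the computed distance exceeds $5$. The computed distance is
always at least $4.97-1.1-0.06>3.5$. Both programs therefore take the same
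branch and return the same bits.

\paragraph{Scope.} We do not revisit the results of \citet{enclosed} on
open channels, mitigation, persistent homology or contact rates in high
dimension.

\section{Conclusion}
\label{sec:conclusion}

The filled model maps outside states to outside states, and on those
states the ring's test against its inner radius is always satisfied. A
gate or a planner that starts outside therefore runs the same computation
with either model. These two one-step facts are all that the
unfalsifiable-and-harmless theorem requires.

\begin{thebibliography}{9}

\bibitem[Aguilar Mart\'in(2026a)]{enclosed}
J.~Aguilar Mart\'in.
\newblock An enclosed mode is a gauge choice: Topology relative to reach
in certified code world models.
\newblock arXiv:2608.28541, 2026.

\bibitem[Aguilar Mart\'in(2026b)]{omitted}
J.~Aguilar Mart\'in.
\newblock An omitted mode is a rare rule: The sampling-verification danger
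law in continuous code world models.
\newblock arXiv:2608.17956, 2026.

\bibitem[Bellare and Rogaway(2006)]{bellare}
M.~Bellare and P.~Rogaway.
\newblock The security of triple encryption and a framework for code-based
game-playing proofs.
\newblock In \emph{EUROCRYPT 2006}, LNCS 4004, pages 409--426. Springer,
2006.

\bibitem[Blanchini(1999)]{blanchini}
F.~Blanchini.
\newblock Set invariance in control.
\newblock \emph{Automatica}, 35(11):1747--1767, 1999.

\bibitem[Floyd(1967)]{floyd}
R.~W. Floyd.
\newblock Assigning meanings to programs.
\newblock In \emph{Mathematical Aspects of Computer Science}, Proceedings
of Symposia in Applied Mathematics 19, pages 19--32. American Mathematical
Society, 1967.

\end{thebibliography}

\end{document}
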